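\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\title{How Nonlinear Imitation Can Overturn Stable Coexistence\\ in an Evolutionary Game of Democratic Backsliding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\setcounter{secnumdepth}{0}

\begin{abstract}
\noindent Topaz models democratic backsliding as a game among defenders, disruptors, and a non-punishing public. Under replicator dynamics, his exploitation regime can produce an attracting heteroclinic cycle, whereas his accommodation regime always converges. We determine how far these conclusions extend to other smooth imitation rules. The threshold for excluding defenders holds for every payoff-monotone dynamic. Convergence does not. When imitation compares a transformed payoff, and all strategies earn the same against themselves, accommodation always converges if and only if the transformation is convex. The cycle result extends if and only if it is concave. Every nonlinear rule based on payoff differences produces endless resurgence in some accommodation games. If that rule is bounded, as the Fermi rule is, the reversal can be nearly complete. For an open set of payoffs, replicator dynamics converge to more than $99\%$ defenders, yet the rule carries every population with initial shares of at least $1\%$ to a cycle with more than $99\%$ disruptors more than $99\%$ of the time. In large finite populations, this resurgence lasts exponentially long without reintroduction of lost strategies.
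\end{abstract}

\noindent\textbf{Keywords:} imitation dynamics, Fermi rule, payoff monotonicity, periodic orbit, Dulac function, democratic backsliding

\section{Introduction}

A model of political change through imitation has two ingredients. One says how well each behavior pays. The other says how people respond when they see someone doing better. Empirical arguments usually concern the first ingredient, while the second is chosen for convenience. We ask how much that choice can matter for the survival of democratic norms.

Our setting is the game introduced by Topaz~\citep{Topaz}. Its three strategies are to defend institutions, to disrupt them, and to spare disruptors while penalizing those who confront them. Defenders beat disruptors, and the non-punishing public beats defenders. In the \emph{exploitation} regime, disruptors beat the public. A product condition on the payoffs then sends the population toward a heteroclinic cycle, along which disruption keeps returning. In the \emph{accommodation} regime, disruptors and the public can invade each other. The population then converges, and a threshold decides whether defenders survive.

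Those results are proved for replicator dynamics~\citep{TaylorJonker}, which arise when the net tendency to copy another actor is proportional to the payoff gap~\citep{Schlag}. Topaz notes that the evidence he reviews does not test this rule, and that his long-run results need not carry over to other rules. There is a simple reason to consider others. Someone who is already almost sure to copy a successful neighbor cannot become twice as likely to do so when the neighbor's advantage doubles. The widely used Fermi rule~\citep{SzaboToke,TNP} describes this saturation. It has the same equilibria as replicator dynamics, the same invasion relations, and the same linear stability.

Our results separate the conclusions that survive a change of rule from those that do not. The exclusion threshold survives under all payoff-monotone dynamics (Proposition~1). For the other conclusions, we obtain exact answers in two standard families of smooth rules (Propositions~2--4). In the first family, actors compare an increasing function of their payoffs, and we take the diagonal payoffs to be equal. Convergence then holds in all accommodation games exactly when that function is convex. The product condition guarantees approach to the heteroclinic cycle exactly when it is concave. In the second family, actors respond to the payoff difference, and each conclusion holds for all payoffs only when the response is linear.

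We then construct examples in which the failure is as large as it can be (Proposition~5). For any bounded rule in the second family, there are accommodation games whose stable equilibrium consists almost entirely of defenders. Yet from all but an arbitrarily small fraction of starting compositions, the population ends up consisting almost entirely of disruptors almost all of the time. These games have no cyclic dominance and no heteroclinic cycle on the boundary. In a large population of $N$ actors, their resurgences continue for a time exponential in $N$, which is the largest order possible when all adoption probabilities are positive (Proposition~6).

Three lines of earlier work bear on these results. The first is the theory of three-strategy replicator dynamics, which have no limit cycles~\citep{Zeeman,Hofbauer1981,Bomze}. The classical proof uses a product of powers of the variables as a Dulac function~\citep{HSbook}. We use a function of the same form. Our observation is that two convexity inequalities preserve the sign of the resulting divergence when payoffs are transformed nonlinearly.

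The second line, and the closest, concerns nonlinear imitation in rock--paper--scissors games. Hofbauer and Weibull~\citep{HW} showed that convexity governs the elimination of dominated pure strategies. Their counterexample uses a nonconvex transformation to make a repelling boundary cycle attract. Viossat~\citep{Viossat} gave the dual construction, in which a nonconcave transformation makes an attracting boundary cycle repel. Our necessity argument for the exploitation regime is an adaptation of theirs. Hofbauer~\citep{Hofbauer1995} and Rieder~\citep{Rieder} studied rock--paper--scissors under rules based on payoff differences; see also~\citep{HSsurvey}. More recent work considers imitation of realized payoffs~\citep{Loginov} and cycles created by Allee terms~\citep{Kuperman}. It is thus well known that changing the dynamics can change the stability of an existing boundary cycle. To our knowledge, the global sufficiency results, the classification for accommodation, where there is no such cycle, and the nearly complete reversal are new.

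The third line supplies tools. We use average Lyapunov functions~\citep{HofbauerHyper,Hutson} and the standard exponential approximation of a finite population by its mean dynamics~\citep{BW}. We also construct an attractor in a degenerate game and then perturb the payoffs, a device that Hofbauer and Sandholm~\citep{HSandholm} used to study dominated strategies.

Results defines the rules and derives the six propositions. Discussion considers their meaning and limitations. Methods proves three supporting lemmas and the finite-population estimates.

\section{Results}

\subsection{Strategies, payoffs, and imitation rules}

We first recall the game and then enlarge the class of dynamics. The shares $x=(x_D,x_P,x_A)$ of defenders, the public, and disruptors lie in the simplex $\Delta$, whose vertices are $e_D,e_P,e_A$. A state is \emph{interior} when all its shares are positive. In the order $(D,P,A)$, the exploitation and accommodation matrices are
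\begin{equation}
M^{(1)}=\begin{pmatrix}0&-a_D&b_D\\ b_P&0&-a_P\\ -a_A&b_A&0\end{pmatrix},
\qquad
M^{(2)}=\begin{pmatrix}0&-a_D&b_D\\ b_P&0&c_P\\ -a_A&c_A&0\end{pmatrix},
\end{equation}
with all parameters positive. Strategy $i$ earns $\pi_i=w+m_i$, where $m_i=(Mx)_i$ and $w\in\mathbb R$ is a common baseline. Put
\begin{equation}
\rho=\frac{a_Da_Pa_A}{b_Db_Pb_A},\qquad H=b_Dc_A-c_P(c_A+a_D).
\end{equation}

We use the following facts about replicator dynamics from~\citep{Topaz}. An exploitation game has one interior equilibrium $x^*$, which is a hyperbolic source if $\rho>1$ and a hyperbolic sink if $\rho<1$. The boundary equilibria of an accommodation game are the vertices and the \emph{coalition} $x^\dagger=(0,c_P,c_A)/(c_P+c_A)$. Such a game has an interior equilibrium exactly when $H>0$. That equilibrium is unique, is a hyperbolic sink, attracts all interior trajectories, and satisfies
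\begin{equation}
x^*\propto\big(H,\;\; b_D(a_A+b_P)-a_Ac_P,\;\; a_D(a_A+b_P)+b_Pc_A\big).
\label{eq:xstar}
\end{equation}

A dynamic $\dot x_i=x_ir_i(x)$ is \emph{payoff-monotone} if the growth rates $r_i$ are Lipschitz, $\sum_i x_ir_i=0$, and $r_i-r_j$ has the sign of $\pi_i-\pi_j$ throughout $\Delta$. All such dynamics have the same equilibria and the same directions of motion on the edges. At a vertex, $r_i(e_j)$ has the sign of $M_{ij}$.

Now suppose that an actor earning $v$ copies a randomly met actor earning $u$ with probability $F(u,v)$. The mean dynamics depend only on the net tendency $\phi(u,v)=F(u,v)-F(v,u)$:
\begin{equation}
\dot x_i=x_ir_i(x),\qquad r_i(x)=\sum_jx_j\,\phi(\pi_i,\pi_j).
\label{eq:imitation}
\end{equation}
By a \emph{rule} we mean a $C^2$ function $\phi:\mathbb R^2\to\mathbb R$ with $\phi(u,v)=-\phi(v,u)$ and $\partial_u\phi>0$. Every rule gives payoff-monotone dynamics. In any fixed game, it can be realized by positive adoption probabilities after a change of time unit. Two families are standard~\citep{HSsurvey}:
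\begin{itemize}
\item A \emph{fitness rule} has $\phi(u,v)=f(u)-f(v)$, so that $r_i=f(\pi_i)-\sum_jx_jf(\pi_j)$.
\item A \emph{difference rule} has $\phi(u,v)=\psi(u-v)$ with $\psi$ odd. The Fermi rule $F(u,v)=1/(1+e^{-\beta(u-v)})$, with intensity $\beta>0$, gives $\psi(s)=\tanh(\beta s/2)$.
\end{itemize}
Proportional imitation, in which $\phi$ is a constant multiple of $u-v$, belongs to both families and gives replicator dynamics.

Any rule can be written as $\phi(u,v)=(u-v)G(u,v)$ with $G$ positive and $C^1$. All payoffs at $x^*$ have a common value $\pi^*$, so the Jacobian of \eqref{eq:imitation} there is $G(\pi^*,\pi^*)$ times the replicator Jacobian. The sinks and sources above are therefore sinks and sources under every rule. The behavior near the vertices will depend on
\begin{equation}
g(s)=G(w+s,w),
\end{equation}
the net response per unit of payoff to a departure $s$ from the baseline. In particular, $r_i(e_j)=M_{ij}\,g(M_{ij})$.

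One standard tool, proved in Methods, will decide whether the boundary attracts or repels.

\medskip
\noindent\textbf{Lemma 1 (Averaging).} \emph{Consider a payoff-monotone dynamic with finitely many boundary equilibria. Let $V$ be $C^1$ in the interior and tend to $+\infty$ at the boundary, and suppose that $\dot V$ extends to a continuous function $Q$ on $\Delta$. Put $W=e^{-V}$, with $W=0$ on the boundary.}
\begin{enumerate}
\item[(a)] \emph{If $Q>0$ at every boundary equilibrium, there is $\ell>0$ such that $W(x(t))\to0$ uniformly over starting points in $\{W\le\ell\}$.}
\item[(b)] \emph{If $Q<0$ at every boundary equilibrium, the dynamic is} permanent: \emph{there is a compact interior set $\mathcal C$ such that the trajectories from any given compact interior set all remain in $\mathcal C$ after a common finite time.}
\end{enumerate}

\subsection{The accommodation regime: a threshold common to all rules}

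We begin with the conclusion that needs only payoff monotonicity. In the ratios $y=x_D/x_P$ and $z=x_A/x_P$, with $z^\dagger=c_A/c_P$, an accommodation game has
\begin{equation}
\frac{\pi_D-\pi_P}{x_P}=(b_D-c_P)z-a_D-b_Py,
\qquad
\frac{\pi_A-\pi_P}{x_P}=c_P(z^\dagger-z)-(a_A+b_P)y.
\label{eq:signs}
\end{equation}
These expressions have the signs of $\dot y/y$ and $\dot z/z$. Suppose that $H\le0$, and follow an interior trajectory. Its ratio $z$ strictly decreases whenever $z\ge z^\dagger$.

If $z\ge z^\dagger$ forever, then $z$ tends to some $z_\infty\ge z^\dagger$, and the $\omega$-limit set lies on the segment $x_A=z_\infty x_P$. This set is invariant, so $\dot z=0$ at each of its points other than $e_D$. By \eqref{eq:signs}, such a point must be $x^\dagger$. The limit set is connected, and no interior trajectory converges to $e_D$ because $r_P(e_D)>0$. The trajectory therefore converges to $x^\dagger$.

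Otherwise, $z<z^\dagger$ from some time on. The affine function $(b_D-c_P)z-a_D$ is negative at $0$ and equals $H/c_P\le0$ at $z^\dagger$. Hence $\dot y<0$ whenever $y>0$ and $0\le z\le z^\dagger$, and compactness gives $y\to0$. For any $z'<z^\dagger$, the rate $r_A-r_P$ has a positive lower bound when $z\le z'$ and $y$ is small. Thus $\liminf z\ge z'$, and the trajectory again converges to $x^\dagger$.

For $H>0$, take $V=-\delta^2\log x_D-\log x_P-\delta\log x_A$, so that $-Q=\delta^2r_D+r_P+\delta r_A$. For small $\delta>0$, this is positive at $e_D$, where $r_P>0$, and at $e_P$, where $r_P=0<r_A$. It is also positive at $e_A$, where $r_D,r_P>0=r_A$, and at $x^\dagger$, where $r_D>0=r_P=r_A$. Lemma~1(b) completes the proof of the following statement.

\medskip
\noindent\textbf{Proposition 1 (The threshold).} \emph{Consider an accommodation game under any payoff-monotone dynamic. If $H\le0$, all interior trajectories converge to the coalition. If $H>0$, the dynamic is permanent.}

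\subsection{Both regimes: curvature and global behavior}

Permanence leaves room for oscillation. We next show that the curvature of a fitness rule can exclude it. Replacing $f(s)$ by $f(w+s)-f(w)$, we may assume $w=0$ and $f(0)=0$. In the coordinates $Y=\log y$ and $Z=\log z$, the interior is a plane carrying the vector field
\[
\mathbf v=\big(f(m_D)-f(m_P),\;f(m_A)-f(m_P)\big).
\]
We have $\partial_Ym_i=x_D(M_{iD}-m_i)$ and $\partial_Zm_i=x_A(M_{iA}-m_i)$. Because $M$ has zero diagonal, these give $\partial_Ym_D=-x_Dm_D$, $\partial_Zm_A=-x_Am_A$, and $(\partial_Y+\partial_Z)m_P=x_Pm_P$. Therefore
\[
\operatorname{div}\mathbf v=-\sum_ix_im_if'(m_i).
\]
For a probability vector $p$, let $B=\prod_ix_i^{-p_i}$. Along trajectories, $\dot B/B=\sum_i(x_i-p_i)f(m_i)$, so
\begin{equation}
\frac{\operatorname{div}(B\mathbf v)}{B}=\sum_ix_i\big[f(m_i)-m_if'(m_i)\big]-\sum_ip_if(m_i).
\label{eq:dulac}
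\end{equation}
Each bracket is the value at zero of a tangent line to $f$. If $f$ is convex, the brackets are nonpositive, and Jensen's inequality bounds the last sum below by $f(p^\top Mx)$. Concavity reverses both inequalities. Thus
\begin{equation}
\frac{\operatorname{div}(B\mathbf v)}{B}\le-f(p^\top Mx)\quad(f\text{ convex}),
\qquad
\frac{\operatorname{div}(B\mathbf v)}{B}\ge-f(p^\top Mx)\quad(f\text{ concave}).
\label{eq:jensen}
\end{equation}
By the Bendixson--Dulac criterion, a divergence of one strict sign on the plane excludes periodic orbits. For convex $f$, it suffices to find $p$ with $p^\top Mx>0$ in the interior. For concave $f$, it suffices to find $p$ with $p^\top Mx<0$ there.

In an accommodation game, $p=e_P$ gives $p^\top Mx=b_Px_D+c_Px_A>0$. In an exploitation game, define $p$ by
\[
\frac{p_P}{p_A}=\rho^{-1/3}\frac{a_A}{b_P},\qquad
\frac{p_A}{p_D}=\rho^{-1/3}\frac{a_D}{b_A},\qquad
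\frac{p_D}{p_P}=\rho^{-1/3}\frac{a_P}{b_D}.
\]
These ratios multiply to one, and they give
\begin{equation}
p^\top M^{(1)}=(\rho^{-1/3}-1)\,(a_Ap_A,\;a_Dp_D,\;a_Pp_P).
\label{eq:p}
\end{equation}
All three entries are positive if $\rho<1$ and negative if $\rho>1$.

The same calculation controls the boundary of an exploitation game under any rule. The matrix of invasion rates $r_i(e_j)$ is itself an exploitation matrix, whose product ratio is
\begin{equation}
\rho_\phi=\rho\prod_{i\in\{D,P,A\}}\frac{g(-a_i)}{g(b_i)}.
\label{eq:rhophi}
\end{equation}
If $\rho_\phi<1$, applying \eqref{eq:p} to that matrix gives positive weights with $\sum_ip_ir_i>0$ at every vertex. Lemma~1(b), with $V=-\sum_ip_i\log x_i$, then gives permanence. For a convex fitness rule, $g(s)=f(s)/s$ is nondecreasing, so $\rho_\phi\le\rho$.

We can now apply the Poincar\'e--Bendixson theorem. Let $f$ be convex, in an accommodation game with $H>0$ or an exploitation game with $\rho<1$. By permanence, the limit set of an interior trajectory is a compact interior set. It is not a periodic orbit, so it contains the sink $x^*$ and hence equals $\{x^*\}$.

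Finally, let $f$ be concave and $\rho>1$. The limit set of a non-equilibrium interior trajectory does not contain the source $x^*$ and is not a periodic orbit. It therefore consists of vertices and trajectories joining them. Each vertex is a hyperbolic saddle whose stable and unstable manifolds lie on the edges. The limit set thus lies in the boundary, is not a single vertex, and contains the outgoing edge of each of its vertices. It is the whole boundary. We have proved:

\medskip
\noindent\textbf{Proposition 2 (Curvature).} \emph{Consider a fitness rule with payoffs $\pi_i=w+(Mx)_i$.}
\begin{enumerate}
\item[(i)] \emph{If $f$ is convex, all interior trajectories converge to $x^*$ in every accommodation game with $H>0$ and every exploitation game with $\rho<1$.}
\item[(ii)] \emph{If $f$ is concave, then in every exploitation game with $\rho>1$, each non-equilibrium interior trajectory has the boundary cycle as its $\omega$-limit set.}
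\end{enumerate}

\subsection{The accommodation regime: resurgence without cyclic dominance}

We now construct accommodation games that do not converge. We start from the limiting case $b_P=c_P=0$, in which the public always earns the baseline:
\begin{equation}
M^{(0)}=\begin{pmatrix}0&-a_D&b_D\\0&0&0\\-a_A&c_A&0\end{pmatrix}.
\end{equation}
The only boundary equilibria of this game are the vertices, and the edges flow in the order $D\to P\to A\to D$. The public's invasion rate vanishes at both $e_A$ and $e_D$, so the product criterion takes the indeterminate form $0/0$. Under replicator dynamics, $y$ and $z$ obey the neutral predator--prey equations, up to a change of time. We seek a stability criterion for a general rule, using a function modeled on Volterra's conserved quantity.

On the $A$--$D$ edge, write $u=x_D$. There $m_D=b_D(1-u)$ and $m_A=-a_Au$, so
\[
\dot u=u(1-u)\,\phi(w+m_D,w+m_A),\qquad
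r_P=u(1-u)\big[a_A\,g(m_A)-b_D\,g(m_D)\big].
\]
Thus $r_P=k(u)\dot u$ on this edge, where
\begin{equation}
k(u)=\frac{a_A\,g(-a_Au)-b_D\,g(b_D(1-u))}{\phi\big(w+b_D(1-u),\,w-a_Au\big)}.
\label{eq:k}
\end{equation}
The denominator is positive, so $k$ is $C^1$ on $[0,1]$. Let $h(u)=\exp\int_0^uk(s)\,ds$. The number $h(1)$ is the factor by which a very rare public is multiplied while defenders displace disruptors. For positive constants $\alpha_D$ and $\alpha_A$, set
\begin{equation}
V=\frac{h(x_D)}{x_P}-\alpha_D\log x_D-\alpha_A\log x_A.
\label{eq:V}
\end{equation}
This function tends to $+\infty$ at the boundary, and
\[
\dot V=h(x_D)\frac{n(x)}{x_P}-\alpha_Dr_D-\alpha_Ar_A,\qquad n(x)=k(x_D)\,x_Dr_D-r_P.
\]
In the coordinates $(x_D,x_P)$, the function $n$ is $C^1$ and vanishes when $x_P=0$. Hence $n/x_P=\int_0^1(\partial_{x_P}n)(x_D,sx_P)\,ds$ is continuous on $\Delta$, and $\dot V$ has a continuous extension $Q$.

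We evaluate $Q$ at the vertices by approaching along the other two edges. On $x_D=0$, we have $n=c_Ax_Ax_P\,g(c_Ax_P)$. On $x_A=0$, we have $r_D=O(x_P^2)$ and $r_P=a_Dx_Dx_P\,g(-a_Dx_P)$. It follows that
\begin{equation}
\begin{aligned}
Q(e_A)&=c_A\,g(0)-\alpha_Db_D\,g(b_D),\\
Q(e_D)&=\alpha_Aa_A\,g(-a_A)-h(1)\,a_D\,g(0),\\
Q(e_P)&=\alpha_Da_D\,g(-a_D)-\alpha_Ac_A\,g(c_A).
\end{aligned}
\end{equation}
Positivity of the first line bounds $\alpha_D$ above. Positivity of the second bounds $\alpha_A$ below, and positivity of the third bounds $\alpha_D/\alpha_A$ below. The three bounds are compatible exactly when
\begin{equation}
R\equiv\frac{g(-a_D)}{g(c_A)}\cdot\frac{a_A\,g(-a_A)}{b_D\,g(b_D)\,h(1)}>1.
\label{eq:R}
\end{equation}
For proportional imitation, $h(1)=a_A/b_D$ and $R=1$, in agreement with the neutral oscillations.

Suppose that $R>1$, and fix $\alpha_D,\alpha_A$ making all three values positive. Let $W=e^{-V}$ and $\ell$ be as in Lemma~1(a). Let $\mathcal B$ be the set of states whose trajectories under $M^{(0)}$ lie in or approach the boundary. It contains the neighborhood $\{W\le\ell\}$ of the boundary.

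Making $b_P$ and $c_P$ positive destroys the boundary cycle and, by Proposition~1, makes the boundary repel. A small perturbation cannot undo the attraction at a fixed distance from the boundary, however, so trajectories are caught in a thin layer. They spend most of their time near the vertices, in proportions that balance the growth and decline of defenders and of disruptors. These proportions are the positive numbers $\theta_i$, summing to one, that solve
\begin{equation}
\theta_A\,b_D\,g(b_D)=\theta_P\,a_D\,g(-a_D),\qquad
\theta_P\,c_A\,g(c_A)=\theta_D\,a_A\,g(-a_A).
\label{eq:theta}
\end{equation}
Methods proves the following precise version, in which $W$ and $\theta$ always refer to the limiting game.

\medskip
\noindent\textbf{Lemma 2 (The layer).} \emph{Let $R>1$, let $K\subset\mathcal B$ be a compact set containing $\{W\le\ell\}$, and let $0<\eta<1$. There is $\zeta\in(0,\ell)$ such that every accommodation game sufficiently close to $M^{(0)}$ has these properties.}
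\begin{enumerate}
\item[(a)] \emph{$H>0$ and $W(x^*)>\zeta$.}
\item[(b)] \emph{The trajectories from $K$ all remain in $\{W\le\zeta\}$ after a common finite time.}
\item[(c)] \emph{Every invariant probability measure supported on a compact subset of $\{0<W\le\zeta\}$ gives the set $\{x_i>1-\eta\}$ mass greater than $(1-\eta)\theta_i$, for each $i$.}
\end{enumerate}

By permanence and (b), the limit set of an interior trajectory from $K$ is a compact subset of $\{0<W\le\zeta\}$. By (a), it contains no equilibrium, so the Poincar\'e--Bendixson theorem makes it a periodic orbit. Part (c) applies to the time average over that orbit. Since any compact subset of $\mathcal B$ can be enlarged to contain $\{W\le\ell\}$, we obtain:

\medskip
\noindent\textbf{Proposition 3 (Resurgence under accommodation).} \emph{Fix a rule, a baseline, and a limiting game $M^{(0)}$ with $R>1$. Then $\mathcal B$ is a neighborhood of the boundary. Let $K\subset\mathcal B$ be compact and $0<\eta<1$. Every accommodation game sufficiently close to $M^{(0)}$ has $H>0$, and each of its interior trajectories from $K$ approaches a periodic orbit. On that orbit, each share $x_i$ exceeds $1-\eta$ for more than a fraction $(1-\eta)\theta_i$ of the period.}

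\medskip
For a difference rule, $g(s)=\psi(s)/s$ is even. If $a_A=b_D$, the denominator in \eqref{eq:k} is constant and $k(1-u)=-k(u)$. Then $h(1)=1$ and $R=g(a_D)/g(c_A)$. For example, under the Fermi rule, the games
\[
\begin{pmatrix}0&-1&1\\ \varepsilon&0&\varepsilon\\ -1&2&0\end{pmatrix}
\]
have a limiting game with $R=1+\tanh^2(\beta/2)>1$. At every intensity $\beta>0$, they therefore sustain resurgence once $\varepsilon>0$ is small enough.

\subsection{Both regimes: the rules that preserve the replicator predictions}

We can now show that the curvature assumptions are necessary. Say that a rule \emph{preserves convergence} if, for every baseline and every accommodation game with $H>0$, all interior trajectories converge to $x^*$. Say that it \emph{preserves the cycle} if, for every baseline and every exploitation game with $\rho>1$, all non-equilibrium interior trajectories approach the boundary cycle.

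Suppose that $g(-a)>g(c)$ for some baseline and some $a,c>0$. In the limiting game, take $a_D=a$, $c_A=c$, and $a_A=b_D=\delta$. Then
\[
k(u)=\frac{g(-\delta u)-g(\delta(1-u))}{G\big(w+\delta(1-u),\,w-\delta u\big)},
\]
which tends to zero uniformly as $\delta\to0$. Hence $R\to g(-a)/g(c)>1$. By Proposition~3, the rule does not preserve convergence.

Suppose instead that $g(-a)<g(c)$. Following the idea of~\citep{HW,Viossat}, choose $\lambda>1$ with $\lambda g(-a)<g(c)$. Take the exploitation game with $a_D=a$, $b_A=c$, $a_A=b_P=b_D=\delta$, and $a_P=\lambda\delta c/a$. It has $\rho=\lambda>1$, whereas \eqref{eq:rhophi} gives $\rho_\phi\to\lambda g(-a)/g(c)<1$ as $\delta\to0$. For small $\delta$, the dynamic is permanent, so the rule does not preserve the cycle.

Preserving convergence thus requires $g(-a)\le g(c)$ for every baseline and all $a,c>0$. Preserving the cycle requires the reverse inequality. For a fitness rule, the first requirement reads
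\[
\frac{f(w)-f(w-a)}{a}\le\frac{f(w+c)-f(w)}{c},
\]
which is convexity, and the second is concavity. For a difference rule, $g$ is even, so either requirement makes $g$ constant. For a general rule, the two together say that $G(u,v)$ does not depend on $u$. Since $G$ is symmetric, it is then constant. Proposition~2 supplies all the converses.

\medskip
\noindent\textbf{Proposition 4 (Classification).} \emph{With payoffs of the form $\pi_i=w+(Mx)_i$, the following hold.}
\begin{enumerate}
\item[(i)] \emph{A fitness rule preserves convergence if and only if $f$ is convex. It preserves the cycle if and only if $f$ is concave.}
\item[(ii)] \emph{For a difference rule, each of the two properties holds if and only if $\psi$ is linear.}
\item[(iii)] \emph{Among all rules, only proportional imitation has both properties.}
\end{enumerate}

\subsection{The accommodation regime: a nearly complete reversal}

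The equilibrium $x^*$ might still be a useful prediction if the cycles attracted few populations, or if their time averages stayed near it. We show that neither need be true. Fix a bounded difference rule, and choose the time unit so that $|\psi|\le1$. Consider the limiting games with
\begin{equation}
a_D=a_A=1,\qquad b_D=b\in(0,1),\qquad c_A=c.
\label{eq:family}
\end{equation}
Their interior equilibrium and the proportions \eqref{eq:theta} are
\begin{equation}
x^*\propto(bc,\;b,\;1),\qquad
(\theta_D,\theta_P,\theta_A)\propto\big(\psi(b)\psi(c),\;\psi(b)\psi(1),\;\psi(1)^2\big).
\label{eq:contrast}
\end{equation}
The equilibrium depends on the payoff $c$, whereas the proportions depend on the bounded response $\psi(c)$. Thus $x^*\to e_D$ as $c\to\infty$, while $1-\theta_A\le2\psi(b)/\psi(1)^2$ for every $c$. For fixed $b$, the number $R$ is a positive constant times $c/\psi(c)$, so $R>1$ for large $c$. The next lemma, proved in Methods by following one circuit, shows that the basin also fills the simplex.

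\medskip
\noindent\textbf{Lemma 3 (The basin).} \emph{Fix a bounded difference rule, $b\in(0,1)$, and a compact interior set $K$. For all sufficiently large $c$, the limiting game \eqref{eq:family} has $K\subset\mathcal B$.}

\medskip
Given $\eta$, let $K=\{x:\min_ix_i\ge\eta\}$. First choose $b$ so that $\theta_A>1-\eta/2$ for every $c$. Then choose $c$ so that $R>1$, $K\subset\mathcal B$, and $x_D^*>1-\eta$. The last inequality persists in nearby games by \eqref{eq:xstar}. Applying Proposition~3 with $\eta/2$ in place of $\eta$ gives our main example.

\medskip
\noindent\textbf{Proposition 5 (Reversal).} \emph{For every bounded difference rule, including the Fermi rule at any intensity, and every $\eta\in(0,1/3)$, there is a nonempty open set of accommodation games with the following properties.}
\begin{enumerate}
\item[(i)] \emph{Under replicator dynamics, all interior trajectories converge to an equilibrium with $x_D^*>1-\eta$. This equilibrium is also a sink under the given rule.}
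\item[(ii)] \emph{Under the given rule, every trajectory whose initial shares are all at least $\eta$ approaches a periodic orbit on which $x_A>1-\eta$ for more than a fraction $1-\eta$ of the period.}
\end{enumerate}

\subsection{Sustained resurgence in finite populations}

Topaz counts a resurgence when the disruptor share passes from below one tenth to above one half. His simulations of the attracting heteroclinic cycle give a median of at most two resurgences when lost strategies cannot return~\citep{Topaz}. The orbits of Proposition~3 behave differently because they keep a positive distance from the boundary.

Consider $N$ actors. At each step, a focal actor and a role model are sampled independently and uniformly. The focal actor copies the model with probability $F(\pi_{\rm model},\pi_{\rm focal})$, where payoffs are evaluated at the current shares. A generation is $N$ steps, and there is no reintroduction. Methods shows that the process follows the deterministic flow over a fixed number of generations, except with exponentially small probability, and that this estimate can be iterated. It also exhibits a route to fixation whose probability is only exponentially small. Together these give:

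\medskip
\noindent\textbf{Proposition 6 (Duration).} \emph{Let the rule come from a continuous adoption probability $F>0$. Under the hypotheses of Proposition~3, let $K$ be interior and $\eta<1/20$. For every accommodation game sufficiently close to $M^{(0)}$, there are $T,\gamma,\Gamma>0$ such that the following hold for all large $N$ and all initial compositions in $K$.}
\begin{enumerate}
\item[(i)] \emph{With probability at least $1-e^{-\gamma N}$, no strategy is lost during the first $\lfloor e^{\gamma N}\rfloor$ blocks of $T$ generations, and each share $x_i$ exceeds $1-2\eta$ for at least a fraction $(1-\eta)\theta_i$ of each of these blocks. In particular, any two consecutive blocks among them contain a resurgence.}
\item[(ii)] \emph{The expected time to fixation is at most $e^{\Gamma N}$ generations.}
\end{enumerate}

\section{Discussion}

The accommodation regime makes two predictions of different strength. Whether defenders survive is decided by the sign of $H$ under any payoff-monotone dynamic. How common they are, and whether disruption keeps returning, depend on the learning process. Proposition~5 shows that knowing all six payoffs, together with the stability of every equilibrium, can leave the long-run disruptor share undetermined between nearly zero and nearly one.

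The mechanism has a behavioral reading. The inequality $g(-a_D)>g(c_A)$ says that, per unit of payoff, actors in a non-punishing population respond more strongly to the cost of defense than to the reward from disruption. A saturating rule has this property when the cost is modest and the reward is large. Disruptors then recover more slowly than their reward suggests, and defenders continue to dwindle in the meantime. When disruption arrives, there are so few defenders that it lasts a long time.

The results also matter for testing the model. Topaz proposes comparing observed strategy shares with the oscillation or convergence that each regime predicts~\citep{Topaz}. Such a comparison tests the payoffs and the imitation rule jointly. Large, persistent swings in the order defenders, public, disruptors are compatible with accommodation under the Fermi rule. Under a convex fitness rule with a common baseline, they are not.

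Our analysis has three main limitations. First, the classification of fitness rules assumes equal diagonal payoffs, because subtracting a constant from one column can change a nonlinear dynamic. This is no restriction for difference rules, which ignore such shifts. Nor is it one for $f(u)=e^{\beta u}$ or $f(u)=-e^{-\beta u}$, for which a shift only multiplies the vector field by a positive function. For other fitness rules, we do not claim Proposition~2 with unequal diagonal payoffs. For rules outside the two families, we characterize the two properties jointly but give only a necessary condition for each one separately.

Second, our examples need $b_P$ and $c_P$ to be small, and the nearly complete reversal also needs $b_D$ small and $c_A$ large. They form open sets, but we do not claim that these sets are empirically typical. We also do not count the periodic orbits.

Third, the orbits pass very close to the boundary. The constant $\gamma$ may therefore be tiny, and Proposition~6 may need very large populations. It identifies the exponential order of the persistence time without estimating that time for any actual electorate.

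\section{Methods}

\subsection{Averaging along the boundary}

We prove Lemma~1 by the usual argument for average Lyapunov functions~\citep{HofbauerHyper,Hutson}. Write $\Phi_t$ for the flow. We use the standard fact that weak limits of occupation measures of trajectory segments, with lengths tending to infinity, are invariant. Every boundary trajectory converges to an equilibrium, so every invariant probability measure on the boundary is supported on the equilibria.

In case (a), there is $T>0$ such that $\int_0^TQ(\Phi_tx)\,dt>1$ for all boundary points $x$. Otherwise, there would be arbitrarily long boundary segments with integral at most one. Their occupation measures would have an invariant limit $\nu$ with $\int Q\,d\nu\le0$, contrary to the hypothesis. By continuity, the inequality holds on $\{W\le\ell\}$ for some $\ell>0$. There $W(\Phi_Tx)\le e^{-1}W(x)$. Over any time of at most $T$, the function $V$ changes by at most $C=T\max|Q|$. Iteration proves (a).

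In case (b), the same argument gives $T$ and $V_0$ such that $V(\Phi_Tx)\le V(x)-1$ whenever $V(x)\ge V_0$. By induction, $V(\Phi_{nT}x)\le\max\{V(x)-n,\,V_0+C\}$. We may take $\mathcal C=\{V\le V_0+2C\}$.

\subsection{From the limiting game to accommodation games}

We prove Lemma~2, starting with (c). If no $\zeta$ and no neighborhood of $M^{(0)}$ sufficed, there would be games $M_n\to M^{(0)}$ and invariant measures $\nu_n$ violating (c), with compact supports in $\{0<W\le1/n\}$. Passing to a subsequence, we may assume that the violation occurs for the same $i$ and that $\nu_n\to\nu$ weakly.

The flows converge uniformly on bounded time intervals, so $\nu$ is invariant for $M^{(0)}$. It is supported on the boundary, and hence on the vertices. In each game $M_n$, the growth rate $r_j$ is the time derivative of $\log x_j$, which is bounded on the support of $\nu_n$. Invariance therefore gives $\int r_j\,d\nu_n=0$. The growth rates converge uniformly, so $\int r_D\,d\nu=\int r_A\,d\nu=0$ in the limiting game. These are the equations \eqref{eq:theta}, and thus $\nu$ gives mass $\theta_j$ to $e_j$. Since $\{x_i>1-\eta\}$ is open in $\Delta$, we get $\liminf\nu_n\{x_i>1-\eta\}\ge\theta_i$, a contradiction.

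Property (c) persists when $\zeta$ is reduced. By \eqref{eq:xstar}, nearby games have $H>0$ and an equilibrium near the interior equilibrium of $M^{(0)}$. We can therefore choose $\zeta<\ell$ so that (a) holds as well.

For (b), consider first the limiting game. Every point of $K$ has a neighborhood that is carried into $\{W<\ell\}$ at some time. Compactness and Lemma~1(a) give $t_0>0$ such that $W(\Phi_tx)<\zeta/2$ for all $x\in K$ and $t\ge t_0$. In every sufficiently close game, continuous dependence gives $W(\Phi_tx)<\zeta$ for $x\in K$ and $t_0\le t\le2t_0$. Because $\{W<\zeta\}\subset K$, induction extends this bound to all $t\ge t_0$.

\subsection{One circuit under a bounded rule}

We prove Lemma~3. Choose $\Lambda\ge1/b$ so that $K$ lies in the set
\[
\mathcal S=\{0<y\le\Lambda,\;\; 1/\Lambda\le z\le\Lambda\}.
\]
Below, $\kappa$ and $C$ denote positive constants that depend only on $\psi$ and $b$ and may change from line to line. We take $c$ large in terms of $\psi$, $b$, and $\Lambda$.

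In the game \eqref{eq:family}, we have $x_P=1/(1+y+z)$ and
\[
m_D=x_P(bz-1)\in[-1,1],\qquad m_A=x_P(c-y)\ge-1,\qquad m_P=0.
\]
The equations for $Y=\log y$ and $Z=\log z$ are
\begin{align*}
\dot Y&=(x_D+x_P)\psi(m_D)+x_A\big[\psi(m_D-m_A)-\psi(-m_A)\big],\\
\dot Z&=(x_A+x_P)\psi(m_A)+x_D\big[\psi(m_A-m_D)-\psi(-m_D)\big].
\end{align*}
Both terms of $\dot Y$ have the sign of $m_D$, and both terms of $\dot Z$ have the sign of $m_A$. Also $|\dot Y|,|\dot Z|\le2$. Since $\psi$ is increasing and $\psi'$ lies between two positive constants on $[-2,2]$,
\begin{align}
|\dot Z|&\ge\kappa\min\{|m_A|,1\}&&\text{everywhere},\label{eq:b1}\\
\kappa|m_D|\le|\dot Y|&\le C|m_D|,\quad \kappa|m_A|\le|\dot Z|\le C|m_A|&&\text{if }|m_A|\le1,\label{eq:b2}\\
|\dot Y|&\ge\kappa|m_D|&&\text{if }z\le1/b.\label{eq:b3}
\end{align}
The last bound uses $x_D+x_P\ge b/(1+b)$. Finally, if $m_A\ge2$, then
\[
\dot Z-\dot Y=(x_A+x_D)\psi(m_A-m_D)+x_P\big[\psi(m_A)-\psi(m_D)\big]\ge2\sigma,
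\]
where $\sigma=\tfrac12\min\{\psi(1),\psi(2)-\psi(1)\}\in(0,1)$. Because $\dot Z\le2$, this gives
\begin{equation}
\dot Y\le(1-\sigma)\dot Z\qquad\text{if }m_A\ge2.
\label{eq:b4}
\end{equation}

Suppose that a trajectory from $(y_0,z_0)\in\mathcal S$ does not approach the boundary. Since $R>1$, it never enters $\{W\le\ell\}$, and so it stays in a compact interior set. The lines $y=c$ and $z=1/b$ divide the interior into four quadrants. In each, both coordinates are monotone and one moves away from its equilibrium value. A trajectory remaining in one quadrant would converge to a second interior equilibrium, which does not exist. The trajectory therefore circulates, and it successively reaches points
\[
(c,z_1),\qquad(c,z_2),\qquad(y_3,1/b),\qquad\text{with }z_2<1/b<z_1\text{ and }y_3<c.
\]
We estimate these three points in turn.

\emph{First stage.} The ratio $z$ increases until $y$ reaches $c$. The condition $m_A\ge2$ is equivalent to $3y+2z+2\le c$, and it holds strictly at the start. Let $(y',z')$ be the first point at which equality holds. Since $z'\le c$ and $z_0\ge1/\Lambda$, integrating \eqref{eq:b4} gives
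\[
y'\le y_0(z'/z_0)^{1-\sigma}\le\Lambda y_0c^{1-\sigma}\le\Lambda^2c^{1-\sigma}.
\]
For large $c$, it follows that $y'<c/2$ and $z'\ge c/4\ge1$. Put
\[
L=\log\frac{c^\sigma}{2\Lambda y_0}\ge\log\frac{c^\sigma}{2\Lambda^2}.
\]
Thus $L\to\infty$ as $c\to\infty$, uniformly over $\mathcal S$. Because $|\dot Y|\le2$, the ratio $y$ needs time at least $L/2$ to go from $y'$ to $c/2$. During that time, $1+y+z\le4z$, so $m_A\ge c/(8z)$. This lower bound is less than one, and \eqref{eq:b1} gives $\dot z=z\dot Z\ge\kappa c$. Therefore
\begin{equation}
z_1\ge\kappa cL.
\label{eq:stage1}
\end{equation}

\emph{Second stage.} Define $E_1(y)=y-c-c\log(y/c)$ and $E_2(z)=bz-1-\log(bz)$. Their time derivatives are
\[
\dot E_1=-m_A\dot Y/x_P,\qquad \dot E_2=m_D\dot Z/x_P.
\]
While $y\ge c$, we have $|m_A|\le1$, so \eqref{eq:b2} gives $\kappa|\dot E_2|\le|\dot E_1|\le C|\dot E_2|$. As $z$ falls from $z_1$ to $1/b$, the function $E_2$ falls to zero and $E_1$ rises from zero. As $z$ falls further to $z_2$, the function $E_1$ returns to zero and $E_2$ rises. Comparing the changes on these two arcs and using \eqref{eq:stage1}, we find, for large $c$,
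\begin{equation}
E_2(z_2)\ge\kappa E_2(z_1)\ge\kappa cL.
\label{eq:stage2}
\end{equation}

\emph{Third stage.} Now $z$ rises from $z_2$ to $1/b$ while $y$ falls from $c$ to $y_3$. By \eqref{eq:b3},
\[
|\dot E_2|\le2|m_D|(1+y+1/b)\le C(1+y)|\dot Y|.
\]
Integration gives $E_2(z_2)\le C\,[c+\log(c/y_3)]$. Together with \eqref{eq:stage2}, this yields
\[
\log(1/y_3)\ge\kappa cL-c-\log c\ge L
\]
for large $c$, uniformly over $\mathcal S$. Hence $y_3\le2\Lambda c^{-\sigma}y_0\le y_0/2$.

The point $(y_3,1/b)$ again lies in $\mathcal S$, so the argument repeats, and $y$ tends to zero along successive circuits. This contradicts confinement to a compact interior set. Thus $K\subset\mathcal S\subset\mathcal B$.

\subsection{Finite-population estimates}

We prove Proposition~6. Apply Lemma~2 to $K'=K\cup\{W\le\ell\}$, and fix one of the resulting games. Let $\mathcal C$ be the compact set supplied by permanence. Choose $\delta>0$ smaller than every share occurring in $K\cup\mathcal C$, and put
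\[
K_\delta=\{x\in K':\min_ix_i\ge\delta\}.
\]
This set contains $K$. After a common finite time, all trajectories from $K_\delta$ lie in $\mathcal C\cap\{W\le\zeta\}$, which is a compact subset of the interior of $K_\delta$.

For all large $T$, each of these trajectories spends at least a fraction $(1-\eta)\theta_i$ of $[0,T]$ in $\{x_i>1-\eta\}$. Otherwise, a weak limit of occupation measures would violate Lemma~2(c). Fix an integer $T$ large enough for both statements. By compactness, there is $d\in(0,\eta)$ such that any path staying within $d$ of such a trajectory on $[0,T]$, in the maximum norm, avoids the boundary and ends in $K_\delta$. That path also has $x_i>1-2\eta$ for the required fraction of the time.

The approximation estimate is standard~\citep{BW}. If $X_j$ is the composition after $j$ steps, then
\[
X_{j+1}-X_j=N^{-1}\mathbf u(X_j)+\xi_{j+1}.
\]
Here $\mathbf u$ is the Lipschitz vector field \eqref{eq:imitation}, and the $\xi_j$ are martingale differences with coordinates bounded by $2/N$. By the maximal Azuma--Hoeffding inequality, their partial sums over $NT$ steps all have norm at most $s$, except with probability at most $6e^{-Ns^2/(8T)}$. On that event, Gronwall's inequality keeps the process within $C_T(s+1/N)$ of the trajectory with the same starting point, where $C_T$ is independent of $N$ and of that point.

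Take $s=d/(2C_T)$. For some $\gamma>0$ and all large $N$, a block starting anywhere in $K_\delta$ then strays by more than $d$ with probability at most $e^{-2\gamma N}$. The Markov property and a union bound over $\lfloor e^{\gamma N}\rfloor$ blocks prove (i).

For (ii), let $F_0>0$ be the minimum of $F$ over the payoffs that occur in the game. In any state, some strategy has at least $N/3$ users. While it only gains users and $j$ actors remain outside it, it gains another at the next step with probability at least $F_0j/(3N)$. Fixation within one generation therefore has probability at least
\[
\Big(\frac{F_0}{3}\Big)^{N}\frac{N!}{N^N}\ge\Big(\frac{F_0}{3e}\Big)^N
\]
from every state. This proves (ii) with $\Gamma=\log(3e/F_0)$.

\section{Data and code availability}

The results are analytical and use no data or simulations.

\end{document}
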